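# Global Learning-Based Tracking of Reachable, Strictly Feasible Trajectories for Unknown Revolute Manipulators under Arbitrarily Long Known Delays and Sparse Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Helwa, Heins, and Schoellig proved that a controller based on Gaussian processes (GPs) makes the tracking error of a Lagrangian system ultimately bounded with high probability. Their theorem needs continuous state feedback, fast GP updates, unlimited torque, and prior bounds on the uncertainty. We remove these requirements for smooth, fully actuated manipulators with revolute joints and dissipative friction. The result extends to systems with a confining potential and a known bound on their slow unforced motions. Our controller has no prior model. Once per period, at a random instant, it obtains the exact state and a noisy acceleration, which it may use only after a further full period. The period can be arbitrarily long. Consider a bounded trajectory that is given in advance and leaves some margin to the torque limits. We prove that the error converges to zero almost surely from every initial state if and only if inputs designed with perfect knowledge can achieve convergence. In that case, with high probability, the error exceeds $\epsilon$ in only $O(\epsilon^{-\beta})$ periods, where $\beta$ can be made arbitrarily close to 2. Convergence, without this rate, needs no acceleration data, but it can be impossible under periodic sampling. The controller solves nonconvex problems, and we do not claim that it is computationally efficient.

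## I. Introduction

Learning-based controllers typically survive their initial ignorance by reacting quickly: feedback suppresses whatever has not yet been learned. This is the mechanism behind the main theorem of Helwa, Heins, and Schoellig [1, Theorem V.1]. There, GPs bound the error of an inverse dynamics law, and a robust term with a boundary layer of width $\epsilon$ rejects it. The ultimate bound on the tracking error shrinks with $\epsilon$, while the feedback gain grows like $1/\epsilon$. The theorem assumes that the uncertainty has bounded norm in a reproducing kernel Hilbert space (RKHS), that the GPs run sufficiently fast, and that the uncertainty stays bounded in closed loop. Actuation limits are left as an open problem.

This mechanism is unavailable when measurements are rare and late. The controller must then predict the motion, and a wrong prediction may accelerate the robot into regions where prediction is even harder. Indeed, for scalar systems with unknown Lipschitz drift, no sample-and-hold feedback is stabilizing once the sampling period is too long [2].

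We show that unknown revolute manipulators face no such limit, provided that exact state samples are taken at random instants, the delay has a known bound, and the torque may vary between samples. For any delay and any average sampling rate, one controller tracks a given strictly feasible trajectory on every smooth manipulator of a given dimension that can reach it from all states within the torque limits. None of the three assumptions of [1] is imposed, the ultimate bound is zero, and convergence has probability one. In exchange, we use the energy balance of the system, which [1] does not.

Section II reviews earlier results, and Section III fixes the setting. Section IV constructs the controller, and Section V proves the main theorem. Section VI examines which measurements are needed, and Section VII concludes.

*Notation and Basic Definitions:* We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. The norm $\|\cdot\|$ is Euclidean, with angles reduced to $[-\pi,\pi]$, so angular errors are measured modulo $2\pi$. The closed ball of radius $a$ about $0\in\mathbb R^N$ is $B_a$. For a positive operator $V$, $\|v\|_V^2=\langle v,Vv\rangle$. A random variable $w$ is $\bar\sigma$-sub-Gaussian if $\mathbb E e^{tw}\le e^{t^2\bar\sigma^2/2}$ for all real $t$. The letter $c$ denotes constants that may change from line to line and never depend on time or on $\epsilon$.

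## II. Related Work

GP-based computed torque control yields ultimate bounds in [3]. Giacomuzzo et al. [4] strengthen [1] to asymptotic tracking, using a discontinuous continuous-time law and assuming that the motion stays in a compact set. Vanishing errors have also been obtained by event-triggered learning from noise-free data [5], episodic learning [6], and kernel adaptive control [7]. All of these use continuous, undelayed feedback. Dai et al. [8] allow computational delay and event-triggered transmission. They bound the error on a compact domain, given an RKHS norm bound and a known dependence on the input.

With a known model, predictor feedback compensates arbitrarily long delays and sampling periods [9], and the predictor can be approximated offline [10]. For uncertain systems with saturation and input delay, [11] proves ultimate boundedness under sufficient gain conditions. In learning theory, [12] bounds the number of mistakes for a compactly parametrized model class, given a robust controller for each model. Optimistic GP planning has regret guarantees with resets [13] or under a bounded-energy assumption [14].

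To our knowledge, none of the existing results gives global asymptotic tracking for unknown manipulators under an arbitrary delay. Our result also allows arbitrarily sparse samples and torque limits, and for strictly feasible trajectories its condition is necessary and sufficient.

We borrow several ideas:

- prediction across the delay [9];
- planning with a favorable consistent model [13], [14], and counting mistakes [12];
- one data set per accuracy level [15];
- random measurement times [16];
- bounding the information gain by finite-dimensional projection [17];
- monitoring the supplied power, as in passivity observers [18].

Two devices keep the state bounded without prior bounds. One is a randomized power test that limits the energy injected by wrong predictions. The other confines each GP to a compact set, so that large excursions do not make the true model look more complex.

## III. Problem Statement

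Let $q\in\mathcal Q=\mathbb T^{N_1}\times\mathbb R^{N-N_1}$, $x=(q,\dot q)\in\mathcal X=\mathcal Q\times\mathbb R^N$, and $\mathcal X_m=\{x:\|x\|\le m\}$. The plant is

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+d(q,\dot q)=u,\qquad u\in\mathcal U, \tag{1}$$

which we also write as $\ddot q=F(x,u)$. The set $\mathcal U$ is known and compact, and it contains $B_{a_0}$ for some $a_0\in(0,1]$. Measurable inputs with values in $\mathcal U$ are called *admissible*. The functions $M,C,g,d$ are unknown.

**Assumption III.1.** The functions $M,C,g,d$ are smooth, $M\succeq\alpha I$ for some $\alpha>0$, $C\dot q$ is the Coriolis and centrifugal force of $M$, and $\dot q^Td\ge0$. Also, $g=\nabla P$, where $P\ge1$ has compact sublevel sets. A number $\varrho$ is known such that every solution with $u=0$, constant energy, and $\|\dot q\|\le1$ for all $t\geq0$ lies in $\mathcal X_\varrho$.

For revolute joints ($N_1=N$), the bound $\alpha$ and the compactness are automatic, and any $\varrho\ge\pi\sqrt N+1$ works.

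The energy $E=\frac12\dot q^TM\dot q+P$ has compact sublevel sets and satisfies $\dot E\le\dot q^Tu$. Hence

$$\tfrac{d}{dt}\sqrt E\le(2\alpha)^{-1/2}\,\|u\|\,\mathbf 1\{\dot q^Tu>0\}. \tag{2}$$

In particular, solutions exist for all time, and motions of bounded duration from a compact set stay in a compact set.

Fix any $h>0$ and divide time into periods $I_k=[kh,(k+1)h)$. One sample is taken in each period, at an instant $s_k$. It consists of $s_k$, $x(s_k)$, and

$$y_k=F(z_k)+\omega_k,$$

where $z(t)=(x(t),u(t))$ and $z_k=z(s_k)$. **The input on $I_k$ may depend only on samples $0,\dots,k-2$**, and $u=0$ on $I_0\cup I_1$. This accommodates any total delay up to $h$, if samples are time-stamped and commands are applied on schedule.

Let $\mathcal F_k$ be generated by $(s_j,\omega_j)_{j\le k}$, and let it be trivial for $k<0$. The input and the motion on $I_k$ are then $\mathcal F_{k-2}$-measurable.

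**Assumption III.2.** For some $p>0$, $\Pr(s_k\in S\mid\mathcal F_{k-2})\ge p|S|/h$ for all Borel sets $S\subset I_k$. For some unknown $\bar\sigma$, each entry of $\omega_k$ is $\bar\sigma$-sub-Gaussian given $\mathcal F_{k-1}$ and $s_k$.

Independent uniform instants give $p=1$. A minimum spacing can also be enforced by drawing $s_k$ uniformly from $I_k\cap[s_{k-1}+h/3,\infty)$. With conditional probability at least $1/3$ this set is all of $I_k$, so $p=1/3$ works. Thus $h=\max(3T_s,\tau)$ handles any minimum sampling interval $T_s$ and any delay $\tau$.

**Assumption III.3 (strict feasibility).** The desired trajectory $q_d$ is $C^2$ and given in advance, and $x_d=(q_d,\dot q_d)$ stays in $\mathcal X_\varrho$. For some unknown $\mu>0$, the input $u_d$ that produces $q_d$ in (1) satisfies $u_d(t)+B_\mu\subset\mathcal U$ for all $t$.

Since $\varrho$ can be enlarged, the condition on $x_d$ only requires boundedness. It follows from (1) that $\ddot q_d$ is bounded as well.

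Let $e=x-x_d$. We call $x_d$ *reachable* if, for every $x(0)$, some admissible input gives $e(t)\to0$. That input may be designed with full knowledge of the plant. For reachable $x_d$, we seek the following properties.

- **(O1) Robustness:** the error is bounded, for every initial state and every $h$.
- **(O2) Exact tracking:** $e(t)\to0$ almost surely.
- **(O3) Finite learning cost:** the number of periods with error above $\epsilon$ is polynomial in $1/\epsilon$.

## IV. Methodology

The controller has three parts.

***(i) GPs for Scoring Models.*** Choose an integer $r>3N$ and set

$$\lambda=\frac{3N}{r},\qquad \beta=\frac{2(1+\lambda)}{1-\lambda}.$$

On $\mathcal X\times\mathbb R^N$ we use the unit-variance Matérn kernel of smoothness $r+1$, with each angle entered through its cosine and sine. Let $\mathcal H$ be its RKHS and $\phi$ its feature map. We need two standard facts:

- $\|\phi\|=1$, and $\phi$ is globally Lipschitz and $C^r$, because the spectral density has a finite moment of order $2r$.
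- $\mathcal H$ contains all smooth, compactly supported functions, because it consists of restrictions of Sobolev functions.

A *model* is a function $f\in\mathcal H^N$, with $\|f\|_{\mathcal H}=\sum_i\|f_i\|_{\mathcal H}$. It is bounded by $\|f\|_{\mathcal H}$ and has Lipschitz constant at most $c\|f\|_{\mathcal H}$.

For each pair of integers $m,\ell\ge1$ we keep one GP. Let $D_k$ be the set of indices $j\le k-2$ that it has retained. With $\phi_j=\phi(z_j)$, put

$$V_k=I+\sum_{j\in D_k}\phi_j\otimes\phi_j,\qquad \sigma_k(z)=\|\phi(z)\|_{V_k^{-1}}.$$

Thus $\sigma_k$ is the posterior standard deviation for unit noise variance. Sample $j$ is retained exactly when $x(s_j)\in\mathcal X_m$ and $\sigma_j(z_j)>2^{-\ell}$. The residual and the *score* of a model are

$$\mathrm{res}_k^{m,\ell}(f)=\sum_{i=1}^N\Big\|\sum_{j\in D_k}\big(y_{j,i}-f_i(z_j)\big)\phi_j\Big\|_{V_k^{-1}},$$

$$S_k(m,f)=m+\|f\|_{\mathcal H}+\max_{\ell\ge1}2^{-\lambda\ell}\,\mathrm{res}_k^{m,\ell}(f). \tag{3}$$

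Since $\sigma_j^2\ge1/(j+1)$, all GPs with $4^\ell>k$ hold the same data at step $k$. The maximum therefore involves finitely many terms, and $S_k$ is continuous in $f$.

The noise will be controlled by the following known result, due to Abbasi-Yadkori.

**Lemma IV.1 ([19, Theorem 1]).** *Let $(\mathcal G_j)$ be a filtration, and let $v_j$ be $\mathcal G_{j-1}$-measurable elements of a separable Hilbert space. Let $w_j$ be $\mathcal G_j$-measurable and $\bar\sigma$-sub-Gaussian given $\mathcal G_{j-1}$. Put $W_n=I+\sum_{j\le n}v_j\otimes v_j$. With probability at least $1-\delta$, for all $n$,*

$$\Big\|\sum_{j\le n}w_jv_j\Big\|_{W_n^{-1}}^2\le\bar\sigma^2\big(\ln\det W_n+2\ln(1/\delta)\big).$$

***(ii) Forecasts across the Delay.*** A *forecast* at step $k$ is a tuple $(m,f,H,v)$. Here $H\geq1$ is an integer and $v$ is an admissible input on $[kh,(k+H)h)$. Its predicted motion $\hat x=(\hat q,\dot{\hat q})$ solves

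$$\ddot{\hat q}=f(\hat x,u),\qquad \hat x(s_{k-2})=x(s_{k-2}),$$

where $u$ is the input already committed up to time $kh$, followed by $v$. We write $\hat e=\hat x-x_d$.

The forecast is *valid* if $H<m$ and $\|\hat x\|<m-1$ on $[s_{k-2},(k+H)h]$. *Executing* it means applying $v$ in open loop and taking the next step at $k+H$. Its *error* is the maximum of $\|x-\hat x\|$ on $[kh,(k+H)h]$.

***(iii) Steering and Braking.*** The first step is $k=2$. Each step is of one of two types.

*Steering.* If $\|x(s_{k-2})\|\le\varrho+2$, consider all valid forecasts with $H\ge2$, with cost

$$S_k(m,f)+\frac{\max_{[kh,(k+H)h]}\|\hat e\|}{\|\hat e(kh)\|+1/k}+k\max_{[(k+H-2)h,(k+H)h]}\|\hat e\|. \tag{4}$$

The second term limits overshoot. The third asks the motion to spend its last two periods near $x_d$.

*Braking.* Otherwise, consider valid forecasts with $H=1$, with cost $S_k(m,f)$, whose input is obtained by simulating the model with

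$$v=-a_k\chi(\dot{\hat q}),\qquad a_k=a_02^{-n_k}. \tag{5}$$

Here $\chi(w)$ is the projection of $w$ onto $B_2$ minus its projection onto $B_1$. It vanishes on $B_1$, is a positive multiple of $w$ elsewhere, has norm at most 1, and is 2-Lipschitz. The counter $n_k$ is the number of braking steps $j\le k-2$ that *failed the power test*, meaning that

$$\dot q(s_j)^Tu(s_j)>0.$$

In either case, the controller executes a forecast whose cost is less than the infimum plus one.

This choice can be made measurably. Valid forecasts always exist, for example with $f=0$ and large $m$. Validity is an open condition, and the cost is continuous in $(f,v)\in\mathcal H^N\times L^1$. We therefore fix countable dense sets of models and of admissible steering inputs, and take the first suitable candidate in a fixed enumeration.

## V. Theoretical Guarantees

Assumptions III.1–III.3 hold throughout this section unless stated otherwise. We first show that random samples reveal what happens between them.

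**Lemma V.1.** *Let $\psi_k:I_k\to[0,1]$ be jointly measurable random functions determined by $\mathcal F_{k-2}$. With probability at least $1-\delta$,*

$$\sum_k\frac1h\int_{I_k}\psi_k\,dt\le\frac2p\Big(\sum_k\psi_k(s_k)+2\ln\frac2\delta\Big).$$

*Proof.* Let $A_k=h^{-1}\int_{I_k}\psi_k\,dt$. Since $e^{-y}\le1-y/2$ on $[0,1]$, Assumption III.2 gives

$$\mathbb E\big[e^{-\psi_k(s_k)}\mid\mathcal F_{k-2}\big]\le e^{-pA_k/2}.$$

The partial products of $\exp(pA_k/2-\psi_k(s_k))$ over even $k$ thus form a nonnegative supermartingale. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. The same holds for odd $k$. Take logarithms and add. ∎

For each $m$, fix a model $F^m$ that equals $F$ on $\mathcal X_m\times\mathcal U$ and along all admissible motions of duration $(m+1)h$ that start in $\mathcal X_m$. By (2), multiplying $F$ by a smooth cutoff gives such a model. It is used only in the analysis.

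**Lemma V.2.** *For each $\delta\in(0,1)$ there are deterministic constants $b_m$ and $c_R$, independent of $x(0)$, such that the following hold with probability at least $1-\delta$.*

*(a) $S_k(m,F^m)\le b_m$ for all $k$ and $m$.*

*(b) For all $R\geq1$ and $\epsilon\in(0,1]$, at most $c_R\epsilon^{-\beta}$ executed forecasts have score at most $R$ and error greater than $\epsilon$.*

*Proof.* Consider the GP $(m,\ell)$ and let $\theta=2^{-\ell}$. Constants may depend on $m$ but not on $\ell$.

*Information gain.* Let $J$ be the set of indices retained up to some time, let $n=|J|$, and let $K$ be the Gram matrix of $(\phi_j)_{j\in J}$. Put $\Gamma=\ln\det(I+K)$.

Let $\tilde\sigma_j^2$ be the variance at $z_j$ given all retained indices below $j$. These include at most one index outside $D_j$, and $V+\phi\otimes\phi\preceq2V$ whenever $V\succeq I$. Hence $\tilde\sigma_j^2\ge\sigma_j^2(z_j)/2$. Also, $\Gamma=\sum_J\ln(1+\tilde\sigma_j^2)\ge\frac12\sum_J\tilde\sigma_j^2$. Therefore

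$$n\theta^2\le\sum_{j\in J}\sigma_j^2(z_j)\le4\Gamma. \tag{6}$$

Cover $\mathcal X_m\times\mathcal U$ by $O(\theta^{-\lambda})$ cubes whose side is a small multiple of $\theta^{1/r}$. Expand $\phi$ to order $r-1$ on each cube. The Taylor coefficients span a subspace of dimension at most $c\theta^{-\lambda}$ that lies within $\theta/3$ of every $\phi_j$.

Projection onto this subspace splits $K=K_1+K_2$ into positive semidefinite parts with

$$\operatorname{rank}K_1\le c\theta^{-\lambda},\qquad \operatorname{tr}K_1\le n,\qquad \operatorname{tr}K_2\le n\theta^2/9.$$

By concavity of $\ln\det$ and (6),

$$\Gamma\le\ln\det(I+K_1)+\operatorname{tr}K_2\le c\theta^{-\lambda}\ln(1+4\Gamma\theta^{-2})+\tfrac49\Gamma.$$

Using $\ln(1+y)\le(4/\lambda)y^{\lambda/4}$, we obtain $\Gamma^{1-\lambda/4}\le c\theta^{-3\lambda/2}$. Since $\lambda<1$,

$$\Gamma\le c\theta^{-2\lambda}. \tag{7}$$

*Proof of (a).* Apply Lemma IV.1 to each entry of the noise. Take $v_j=\phi_j\mathbf 1\{j\text{ retained}\}$, let $\mathcal G_{j-1}$ be generated by $\mathcal F_{j-1}$ and $s_j$, and use failure probability $\delta2^{-m-\ell}/(2N)$. By (7) and a union bound, with probability at least $1-\delta/2$,

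$$\mathrm{res}_k^{m,\ell}(F^m)\le c\,2^{\lambda\ell}\qquad\text{for all }k,m,\ell.$$

This proves (a).

Now suppose $S_k(m,f)\le R$, and let $w=f_i-F_i^m$. Since $V_kw=w+\sum_{D_k}w(z_j)\phi_j$, the norm $\|w\|_{V_k}=\|V_kw\|_{V_k^{-1}}$ is at most $\|w\|_{\mathcal H}$ plus the $i$-th residual terms of $f$ and $F^m$. Cauchy–Schwarz and summation over $i$ give

$$\|f(z)-F(z)\|\le(R+b_m)\,\theta^{-\lambda}\sigma_k(z)\qquad\text{on }\mathcal X_m\times\mathcal U. \tag{8}$$

*Proof of (b).* Apply Lemma V.1, with failure probability $\delta2^{-m-\ell}/2$, to

$$\psi_j(t)=\sigma_j^2(z(t))\,\mathbf 1\{x(t)\in\mathcal X_m,\ \sigma_j(z(t))>\theta\}.$$

By (6) and (7), $\sum_j\psi_j(s_j)\le c\theta^{-2\lambda}$. So, with probability at least $1-\delta/2$, we have $\sum_j\int_{I_j}\psi_j\,dt\le c\theta^{-2\lambda}$ for all $m,\ell$. Call period $j$ *uncertain* for this GP if $\int_{I_j}\psi_j\,dt>h\theta^2$. There are at most $c\theta^{-2-2\lambda}$ such periods.

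Let $(m,f,H,v)$ be executed at step $k$ with score at most $R$, so that $H<m\le R$. Suppose that none of the periods $k-2,\dots,k+H-1$ is uncertain.

For each of these periods $j$, we have $\sigma_k\le\sqrt R\,\sigma_j$. Indeed, $V_j\preceq V_k$ for $j\le k$, and $V_j\preceq(1+j-k)V_k$ for $j>k$.

Start at $s_{k-2}$ and stop at $(k+H)h$, or earlier if $\|x-\hat x\|$ reaches 1. On this interval, validity gives $x\in\mathcal X_m$, so $\sigma_j^2(z(t))\le\theta^2+\psi_j(t)$ for $t\in I_j$. By (8) and Cauchy–Schwarz, the integral of $\|f(z(t))-F(z(t))\|$ over the interval is at most $c\theta^{1-\lambda}$. Since $f$ is $cR$-Lipschitz, Gronwall's inequality yields

$$\min\{1,\text{error}\}\le c\theta^{1-\lambda},$$

with $c$ depending on $R$.

Choose the smallest $\ell$ for which the right side is below $\epsilon$. Each uncertain period affects at most $R+2$ steps, and there are at most $R$ values of $m$. The number of exceptional forecasts is therefore at most $c\theta^{-2-2\lambda}\le c_R\epsilon^{-\beta}$. ∎

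The next two lemmas describe what can be done with a perfect model.

**Lemma V.3.** *Let $a>0$. Under the feedback $u=-a\chi(\dot q)$, the energy is nonincreasing and every solution eventually satisfies $\|x\|<\varrho+1$. For every compact set there is an integer $H_0$ such that each solution starting there at time 0 satisfies this bound throughout some $I_i$ with $i\le H_0$.*

*Proof.* We have $\dot E\le-a\dot q^T\chi(\dot q)\le0$, so solutions are bounded. On the limit set of a solution, $E$ is constant, which forces $\|\dot q\|\le1$ and $u=0$. By Assumption III.1, this invariant set lies in $\mathcal X_\varrho$.

The strict bound on the closure of a fixed $I_i$ persists for nearby initial states. A finite cover gives $H_0$. ∎

**Lemma V.4.** *Let $x_d$ be reachable and $\mathcal K$ compact. There are $T$ and $L$ with the following property. For every $t_0\ge0$ and $x(t_0)\in\mathcal K$, some admissible input gives $\|e(t)\|\le L\|e(t_0)\|$ for $t\ge t_0$, and $e(t)=0$ for $t\ge t_0+T$.*

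*Proof.* Given $x$ near $x_d(s)$, add to $q_d(s+\cdot)$ the cubic on $[0,1]$ with initial position and velocity $x-x_d(s)$ and zero final position and velocity. The state and torque of this path differ from $x_d(s+\cdot)$ and $u_d(s+\cdot)$ by $O(\|x-x_d(s)\|)$, uniformly in $s$.

By strict feasibility, there is thus $\zeta>0$ such that any state within $\zeta$ of $x_d(s)$ can be taken admissibly to $x_d(s+1)$ in unit time. We call this a *hop*. One hop, followed by $u_d$, settles the case $\|e(t_0)\|\le\zeta$.

Let $L_d>0$ be a Lipschitz constant of $x_d$. If the state is $x_d(s)$ at a time $t>s$, a hop can reduce the lag $t-s$ by $\min(t-s,\zeta/L_d)$. Hence a bounded lag can be removed in bounded time.

Fix $\bar x\in\mathcal K$. By reachability, continuous dependence, and one hop, there is $t_1$ such that every state in a neighborhood of $\bar x$ can be taken to $x_d(t_1)$ in time $t_1$. The plant is time-invariant, so this maneuver can begin at any $t_0$.

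The set $\{x_d(s):s\ge t_1\}$ is totally bounded. So there is $t_2$ such that each of its points is within $\zeta$ of some $x_d(s)$ with $s\in[t_1,t_2]$. Choose such an $s$ for the point $x_d(t_0+t_1)$. After the maneuver, follow the desired path from $x_d(t_1)$ to $x_d(s)$, and hop to $x_d(t_0+t_1+1)$. The arrival time is $t_0+s+1$, so the lag is at most $t_2-t_1$. Remove it by further hops.

The total time is bounded independently of $t_0$, and a finite cover of $\mathcal K$ gives $T$. By (2), the error during this time is at most a constant $c$. When $\|e(t_0)\|>\zeta$, this is at most $(c/\zeta)\|e(t_0)\|$. ∎

We can now prove the main result.

**Theorem V.5.** *Let $h>0$ be arbitrary, let Assumptions III.1–III.3 hold, and apply the controller of Section IV.*

*(a) Suppose that $x_d$ is reachable. For all $\delta\in(0,1)$ and $\varrho_0>0$ there is a constant $c$ such that, whenever $\|x(0)\|\le\varrho_0$, with probability at least $1-\delta$,*

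$$\sup_{t\ge0}\|e(t)\|\le c,\qquad \#\Big\{k:\sup_{t\in I_k}\|e(t)\|>\epsilon\Big\}\le c\,\epsilon^{-\beta}\quad\text{for all }\epsilon\in(0,1].$$

*Here $\beta=2(r+3N)/(r-3N)$, which tends to 2 as $r\to\infty$.*

*(b) The error converges to zero almost surely from every initial state if and only if $x_d$ is reachable.*

*Proof.* We first bound the energy injected by braking. Let $\psi_j(t)=a_j\mathbf 1\{\dot q(t)^Tu(t)>0\}$ if $j$ is a braking step, and $\psi_j=0$ otherwise.

If the $i$-th failure of the power test occurs at step $j$, then $n_j\ge i-2$, because only a failure at $j-1$ can still be unreported. Hence

$$\sum_j\psi_j(s_j)\le a_0\big(1+1+\tfrac12+\tfrac14+\cdots\big)\le3.$$

By Lemma V.1, with probability at least $1-\delta/2$,

$$\int_{\text{braking periods}}\|u\|\,\mathbf 1\{\dot q^Tu>0\}\,dt\le c. \tag{9}$$

We work on the event where (9) holds and where Lemma V.2 holds with $\delta/2$ in place of $\delta$. All constants below are deterministic.

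*Step 1: Steering costs are bounded.* At a steering step, $x(s_{k-2})\in\mathcal X_{\varrho+2}$. By (2), the motion on $[s_{k-2},kh]$ lies in a fixed compact set $\mathcal K$, whatever happened before.

Take the input $v^*$ of Lemma V.4 for $t_0=kh$, and let $H^*=\lceil T/h\rceil+2$. Choose a fixed $m^*>H^*$ such that all the resulting motions, including their parts before $kh$, lie in $\mathcal X_{m^*-2}$.

The forecast $(m^*,F^{m^*},H^*,v^*)$ predicts its motion exactly. It is therefore valid, and its cost (4) is at most $b_{m^*}+L$. Every executed steering forecast thus has cost at most $R_1=b_{m^*}+L+1$, and in particular $H<R_1$.

*Step 2: The state is bounded.* A steering step starts in $\mathcal K$ and lasts less than $R_1h$, so (2) bounds the energy during it. Each maximal run of braking steps starts at time $2h$ or at the end of a steering step. By (2) and (9), $\sqrt E$ increases by at most a constant during the run. Hence $x(t)$ stays in a fixed sublevel set $\mathcal E$ of $E$. This proves the first bound in (a).

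*Step 3: Most forecasts are accurate.* Choose $m'\ge2$ with $\mathcal E\subset\mathcal X_{m'-2}$. At a braking step, the model $F^{m'}$ predicts the true motion up to $kh$, followed by the exact braking motion of Lemma V.3. That motion stays in $\mathcal E$, so this forecast is valid and costs at most $b_{m'}$. Consequently, all executed forecasts cost at most

$$R=\max(R_1,b_{m'}+1).$$

Call a step $k$ *$\epsilon$-bad* if its forecast has error greater than $\epsilon$ or if $k<1/\epsilon$. By Lemma V.2(b), there are at most $c\epsilon^{-\beta}$ such steps. If a steering step is not $\epsilon$-bad, the last term of (4) gives

$$\|e\|\le R/k+\epsilon\le(R+1)\epsilon\quad\text{on its last two periods, endpoints included.} \tag{10}$$

*Step 4: The number of braking steps is bounded.* A failed power test implies $\|\dot{\hat q}\|>1$ and $\dot q^T\dot{\hat q}<0$ at the sampling instant. Then $\|\dot q-\dot{\hat q}\|>1$, so the step is 1-bad. The amplitude $a_k$ therefore changes a bounded number of times and takes values in a fixed finite set. Choose $H_0$ in Lemma V.3 for $\mathcal E$ and all these amplitudes.

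Suppose that $k,\dots,k+H_0+2$ are braking steps with a common amplitude $a$, and that none is $\epsilon_0$-bad. The applied input then differs from $-a\chi(\dot q)$ by at most $2\epsilon_0$. Fix $\epsilon_0\le1/(R+1)$ so small that, by Gronwall's inequality on $\mathcal E$, the motion stays within distance 1 of the exact braking motion from $x(kh)$ during these steps.

By Lemma V.3, $\|x(s_{k+i})\|\le\varrho+2$ for some $i\le H_0$. Step $k+i+2$ is then a steering step, which is a contradiction. Thus every block of $H_0+3$ consecutive braking steps contains an $\epsilon_0$-bad step or a change of amplitude.

By (10), a steering step that is not $\epsilon_0$-bad spends its last two periods in $\mathcal X_{\varrho+1}$, so the next step also steers. Every run of braking steps, except possibly one at the start, therefore follows an $\epsilon_0$-bad step. The numbers of runs, of $\epsilon_0$-bad steps, and of amplitude changes are all bounded. Hence so is the number of braking steps.

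*Step 5: Accuracy.* Suppose that step $k$ and the step preceding it both steer and that neither is $\epsilon$-bad. By (10), $\|e(kh)\|\le(R+1)\epsilon$, so $\|\hat e(kh)\|\le(R+2)\epsilon$. The second term of (4) then gives, throughout step $k$,

$$\|e\|\le R\big(\|\hat e(kh)\|+1/k\big)+\epsilon\le(R+2)^2\epsilon.$$

By Steps 3 and 4, all but $c\epsilon^{-\beta}$ steps are of this kind. Each step lasts fewer than $R$ periods. Replacing $\epsilon$ by $\epsilon/(R+2)^2$ proves (a).

The count in (a) implies $e(t)\to0$. The controller does not depend on $\delta$, so convergence has probability one. Conversely, any convergent closed-loop realization supplies an admissible input with $e(t)\to0$. This proves (b). ∎

Reachability is automatic in two important cases. The first corresponds to the unlimited torque of [1]. In the second, the motors may be too weak to hold the arm against gravity in some configurations.

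**Corollary V.6.** *Let Assumptions III.1 and III.2 hold, and let $q_d$ be a $C^2$ trajectory, given in advance, with $x_d\in\mathcal X_\varrho$. The controller achieves $e(t)\to0$ almost surely, for every $h$ and every initial state, in each of the following cases.*

*(a) $\ddot q_d$ is bounded and $\mathcal U\supset B_{\bar u}$, where $\bar u$ depends only on the plant, $q_d$, and $\varrho$.*

*(b) $d=0$ and Assumption III.3 holds.*

*Proof.* (a) The feedback $u=-\chi(\dot q)$ brings every state into $\mathcal X_{\varrho+1}$. From there, a cubic path joins $x_d$ in unit time with uniformly bounded torque. Let $\bar u$ exceed this bound and $1+\sup\|u_d\|$. Then $x_d$ is strictly feasible and reachable.

(b) We use the classical recurrence argument for controllability [20]. The unforced flow $\varphi_t$ preserves the Liouville measure and the compact sublevel sets of $E$.

Fix $\bar x$, and take a sublevel set containing a neighborhood of it. Since $B_{a_0}\subset\mathcal U$, cubic corrections of unforced motions give $\zeta'>0$ with two properties, for every $y$ in this set. Every state within $\zeta'$ of $y$ can be taken to $\varphi_1(y)$, and every such state can be reached from $\varphi_{-1}(y)$.

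By Poincaré recurrence, there are $y$ in the set and $T>2$ such that $y$ and $\varphi_T(y)$ are both within $\zeta'/2$ of $\bar x$. Any two states within $\zeta'/2$ of $\bar x$ can therefore be joined through $\varphi_1(y)$ and $\varphi_{T-1}(y)$. Since $\mathcal X$ is connected, any state can be taken to any other. Move to $x_d(0)$ and remove the lag by hops. Thus $x_d$ is reachable. ∎

**Remark V.1.** The controller uses only $\mathcal Q$, $\mathcal U$, $h$, $\varrho$, $q_d$, and the chosen kernel. It needs no nominal inertia, RKHS norm bound, noise level, or confidence level. No RKHS assumption is made on the plant, since the models $F^m$ exist for every smooth $F$.

**Remark V.2.** Theorem V.5 does not cover every situation in [1]. It requires torque commands and Assumption III.1, which is a real restriction for prismatic joints. It bounds the number of inaccurate periods uniformly over bounded sets of initial states, but it does not bound the time of the last one. The constant $c$ depends on the plant and on $h$ and may be very large. We do not claim that $\beta$ is optimal.

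## VI. The Role of the Measurements

Acceleration data are needed only for our rate. Let $\hat x_i^f$ be the motion that a model $f$ predicts from $x(s_i)$ under the applied input. Replace (3) by

$$S_k(m,f)=m+\|f\|_{\mathcal H}+k\max\|\hat x_i^f(s_j)-x(s_j)\|. \tag{11}$$

The maximum is over $0\le i<j\le k-2$ with $j-i\le m$ and $x(s_i)\in\mathcal X_m$, and it is zero if there are no such pairs.

**Theorem VI.1.** *Under Assumptions III.1–III.3, Theorem V.5(b) also holds for the score (11), which does not use the measurements $y_k$.*

*Proof.* By the choice of $F^m$, we have $S_k(m,F^m)=m+\|F^m\|_{\mathcal H}$, so Lemma V.2(a) holds. We claim that almost surely, for all $R$ and $\epsilon$, only finitely many executed forecasts have score at most $R$ and error greater than $4\epsilon$. Steps 1–5 of the proof of Theorem V.5 then apply to each realization, with finite counts in place of $c\epsilon^{-\beta}$, and give $e(t)\to0$.

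To prove the claim, fix $m$, a rational $\epsilon>0$, and a model $f^\circ$ from the countable dense set. For $t\in I_j$, let $\psi_j(t)$ be the indicator that

$$\|\hat x_i^{f^\circ}(t)-x(t)\|>2\epsilon\quad\text{for some }i\in[j-m,j-2]\text{ with }i\geq0,\ x(s_i)\in\mathcal X_m.$$

This function is determined by $\mathcal F_{j-2}$. By Lemma V.1, almost surely and for all these countably many choices,

$$\sum_j\int_{I_j}\psi_j\,dt=\infty\quad\Longrightarrow\quad\psi_j(s_j)=1\text{ for some }j. \tag{12}$$

Suppose that infinitely many executed forecasts have score at most $R$ and error greater than $4\epsilon$. Their models are uniformly bounded and uniformly Lipschitz. By Arzelà–Ascoli, we may pass to a subsequence with a common $m$ whose models converge locally uniformly. After we discard finitely many terms, Gronwall's inequality shows that any two of these models make predictions within $\epsilon$ of each other, for all starting states in $\mathcal X_m$ and durations up to $(m+1)h$. Let $f^\circ$ be one of them.

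During each step $k$ of the subsequence, $\|\hat x_{k-2}^{f^\circ}-x\|$ exceeds $3\epsilon$ at some time. Both motions have uniformly bounded derivatives, so it exceeds $2\epsilon$ on an interval of fixed length inside that step. Because $H<m$, we have $\psi_j=1$ on this interval.

By (12), $f^\circ$ misses some sample $j$ by more than $2\epsilon$. Every model of the subsequence then misses it by more than $\epsilon$. Their scores at steps $k\ge j+2$ exceed $k\epsilon$, which contradicts the bound $R$. ∎

The random instants, in contrast, cannot be replaced by the periodic ones used for the GPs in [1].

**Proposition VI.2.** *Let $\mathcal Q=\mathbb T$, $q_d(t)=2\pi t/h$, and $x(0)=0$. Consider any controller, possibly randomized, that observes only the values of $(q,\dot q,\ddot q)$ at the times $kh$, exactly and without delay. There is a plant satisfying Assumptions III.1 and III.3, with $x_d$ reachable, for which convergence fails with positive probability.*

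*Proof.* For smooth $b:\mathbb T\to\mathbb R$ with $|b'|,|b''|\le\frac12$, the map $q\mapsto\xi=q+b(q)$ is a diffeomorphism of $\mathbb T$. Consider the plant

$$\gamma(\ddot\xi+\dot\xi+\dot\xi^3)=u,\qquad\gamma>0.$$

In the coordinate $q$, this is (1) with $M=\gamma(1+b')$, $g=0$, and

$$\dot q\,d=\gamma\dot q^2\Big(1+b'+\tfrac12b''\dot q+(1+b')^3\dot q^2\Big)\ge\gamma\dot q^2\Big(\tfrac12-\tfrac14|\dot q|+\tfrac18\dot q^2\Big)\ge0.$$

Unforced motions slow down, after which a cubic path joins $x_d$ with torque $O(\gamma)$. Also, $u_d=O(\gamma)$. Both bounds are uniform in $b$. For a fixed small $\gamma$, all these plants therefore satisfy the assumptions with $\varrho=\pi+1+2\pi/h$, and $x_d$ is reachable for each.

Suppose that the controller succeeds almost surely for $b=0$. Then $q(kh)\to0$, so the sampled positions avoid some nondegenerate closed arc with rational endpoints. There are countably many such arcs, so one fixed arc is avoided with positive probability.

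Choose $b\not\equiv0$ supported in the interior of this arc, and run the controller on both plants with the same internal randomness. On the event just described, induction over $k$ shows that the two plants produce identical samples and receive identical inputs. Indeed, the coordinate $\xi$ of the second plant follows the position of the first, and $\xi=q$ near every sampled position.

On this event the second plant satisfies $\xi-q_d\to0$. If also $q-q_d\to0$, then $b(q_d(t))\to0$ modulo $2\pi$. This is impossible, because $q_d$ keeps traversing the circle and $0<\max|b|\le\pi/2$. ∎

## VII. Conclusions

For smooth revolute manipulators and strictly feasible trajectories given in advance, global asymptotic tracking requires neither a model nor fast feedback. Exact state samples at random instants suffice under any known delay bound and at any average rate, precisely when the trajectory is reachable within the torque limits. With noisy accelerations, the number of inaccurate periods is nearly quadratic in the inverse accuracy, with high probability.

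These results are theoretical, and we report no simulations or experiments. Efficient planning, noisy state samples, and unconfined prismatic joints remain open.
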